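# A SHORT PROOF OF THE MAIN RESULTS ON LEARNING SUBSEQ(A)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsequences of the strings in any language $A$ form a regular language, SUBSEQ($A$). Fenner, Gasarch, and Postow determined how anomalies, mind-changes, and teams affect the ability to learn a DFA for it from $A$. We give a shorter proof of all seven of their main results, including the transfinite cases and the exact trade-offs. Bounded anomalies are removed by pumping, a team is simulated by counting events, and all the separations follow from three one-rule diagonalizations.

## §1. Introduction.

The subject begins with a consequence of Higman's work on well-quasi-orders [6]. As in [3], $\Sigma$ is a finite alphabet containing 0 and 1.

**Definition 1.1.** A string $x$ is a *subsequence* of $y$ if deleting zero or more letters of $y$ leaves $x$. We write SUBSEQ($A$), or ${\downarrow}A$ for short, for the set of all subsequences of members of $A$.

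**Theorem 1.2** (Higman [6]). *For every $A\subseteq\Sigma^*$, the language ${\downarrow}A$ is regular.*

Fenner, Gasarch, and Postow [3], extending [2], asked when a DFA for ${\downarrow}A$ can be found in the limit from $A$. Their main theorem is the seven-item list in [3, §3], restated below as Theorem 3.1. We know of no later proof of it. The proof here assumes only textbook facts about finite automata and ordinal notations. It invokes no result of [3], and it does not need Theorem 1.2.

## §2. Inductive inference and its variants.

The following model from [3] adapts Gold's identification in the limit [5].

**Definition 2.1.** A *learner* is a Turing machine that reads the characteristic sequence of a language $A$, in length-lexicographic order, and outputs canonical minimal DFAs. It *succeeds* on $A$ if its outputs converge to the DFA for ${\downarrow}A$. A class of languages is in SUBSEQ-EX, abbreviated SE, if one learner succeeds on all its members.

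We identify each output with its language. A *conjecture* is a first output or an output different from the preceding one. Every conjecture after the first is a *mind-change*. An *anomaly* of a language $L$ is a string in $L\mathbin{\triangle}{\downarrow}A$.

**Definition 2.2.** The following variants, modeled on [1, 4, 10], may be combined.

- $\mathrm{SE}^k$ allows the final conjecture at most $k$ anomalies, and $\mathrm{SE}^*$ allows it finitely many.
- $\mathrm{SE}_c$ allows at most $c$ mind-changes.
- $[a,b]\mathrm{SE}$ uses a team of $b$ learners, at least $a$ of which must succeed on each language in the class.
- $\mathrm{SE}_\alpha$ gives the learner an ordinal counter that starts at $\alpha$, never increases, and must decrease before each mind-change.
- $\mathrm{SE}^\alpha$ gives the learner a counter that starts at $\alpha$ and may be decreased at will. If its final value is $\lambda+k$, with $\lambda$ zero or a limit and $k$ finite, then $k$ anomalies are allowed.

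For finite $\alpha$, the last two variants agree with the numerical ones. Following [3], we fix a path through Kleene's $\mathcal O$ and identify each ordinal below $\omega_1^{\mathrm{CK}}$ with its unique notation on that path, a natural number. One can effectively compare such ordinals, add natural numbers to them, extract their finite parts, and enumerate their predecessors (see [9]).

## §3. Summary of main results.

The symbol $\subset$ denotes proper inclusion. Item 6(d) is stated only informally in [3, §3], so we use its precise form from [3, 5.38–5.41].

**Theorem 3.1** (Fenner, Gasarch, and Postow [3]). *Let $1\le a\le b$ and $c,k\ge0$ be integers. Put $q=\lfloor b/a\rfloor$ and $m=b(c+1)$. Ordinals range below $\omega_1^{\mathrm{CK}}$.*

1. $\mathrm{SE}^*=\mathrm{SE}$.
2. $\mathrm{SE}_c\subset\mathrm{SE}_{c+1}$.
3. $\mathrm{SE}_\beta\subset\mathrm{SE}_\alpha$ *whenever* $\beta<\alpha$.
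4. *For teams:*
   - (a) $[a,b]\mathrm{SE}=[1,q]\mathrm{SE}$.
   - (b) $[1,b]\mathrm{SE}\subset[1,b+1]\mathrm{SE}$.
5. $[a,b]\mathrm{SE}^*=[a,b]\mathrm{SE}$.
6. *For anomalies with mind-changes:*
   - (a) $\mathrm{SE}^k_c=\mathrm{SE}_c$, *and more generally* $[a,b]\mathrm{SE}^k_c=[a,b]\mathrm{SE}_c$.
   - (b) $\mathrm{SE}^*_0\not\subseteq\bigcup_\alpha\mathrm{SE}_\alpha$.
   - (c) $\mathrm{SE}_{c+1}\not\subseteq\mathrm{SE}^*_c$.
   - (d) *If $\lambda$ is zero or a limit, then* $\mathrm{SE}_c^{\lambda+k}=\mathrm{SE}_c^\lambda$ *and* $\mathrm{SE}_c^{\lambda+\omega}\subseteq\mathrm{SE}_{c+1}^\lambda$. *For $n\ge1$,* $\mathrm{SE}_c^{\omega\cdot n+k}\subseteq\mathrm{SE}_{c+n}$ *but* $\mathrm{SE}_c^{\omega\cdot n}\not\subseteq\mathrm{SE}_{c+n-1}$.
7. *For mind-changes with teams:*
   - (a) $[1,q]\mathrm{SE}_c\subseteq[a,b]\mathrm{SE}_c\subseteq[1,q]\mathrm{SE}_{m-1}$.
   - (b) $\mathrm{SE}_{m-1}\subseteq[1,b]\mathrm{SE}_c$ *but* $\mathrm{SE}_m\not\subseteq[1,b]\mathrm{SE}_c$.
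   - (c) *For $b>1$, the least $r$ with $[1,b]\mathrm{SE}_c\subseteq\mathrm{SE}_r$ is $2m-2$ if $c=0$, and $2m-3$ if $c\ge1$.*

As in [3], the proof is effective. Each simulation is uniform in the given learners, and each diagonal language is decidable uniformly in the learners it defeats.

The main savings are in four of the long arguments of [3].

| Item | Proof in [3] | Proof here |
|---|---|---|
| 3 | Shifted joins, with transfinite recursions for the classes, the learner, and the adversary (5.27–5.29) | Each unary string carries a label, and no transfinite recursion is needed |
| 4(b) | A stage construction with movable obstruction strings (5.2, 5.32) | The graph of a function that avoids the team's current guesses |
| 6(a) | A waiting procedure with four tests (5.36) | An explicit bound on the length of an anomaly |
| 7(c), upper bound | Cycles and degrees in a two-colored graph (5.48) | A count of entries and exits |

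Several ingredients are borrowed. From [3] come the patching operation and the proof of items 1 and 5, the unlabeled form of Lemma 5.2, and the idea of choosing a value that no team member guesses. So do coding by a lim sup, the walks used for 6(c) and 7(c), and the strategy of outputting a least consistent conjecture. The proofs of 6(d) and 7(b) follow the outlines in [3], and the inclusion in 7(b) is the analogue of one due to Smith [10]. The proof of 4(a), an analogue of a theorem of Pitt and Smith [8], adapts Jain's argument in [3, Appendix A]. Spoiling a conjecture once it is correct goes back to Gold [5], and coding advice for the learner into the data is a familiar device in the field.

## §4. Definitions and first results.

### 4.1. Conventions.

We write $L=^*L'$ if $L\mathbin{\triangle}L'$ is finite. For regular languages, Boolean operations are effective, the relations $\subseteq$ and $=^*$ are decidable, and the size of a finite language is computable. The operation $\downarrow$ is effective too: add an $\varepsilon$-transition parallel to every transition.

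A learner for which we specify no new output repeats its last one, if any. We assume that mind-change bounds and counter rules are obeyed on every input. To enforce this, suppress excess conjectures, and delay each counter change until the new value has been enumerated as a predecessor of the old one.

A learner's *conjecture at time $t$* is its latest conjecture, if any, within $t$ steps. In that time it reads at most $t$ input cells, so this conjecture depends only on $A\cap\Sigma^{<t}$.

### 4.2. Graphs of functions.

**Notation 4.1.** For $f:\mathbb N\to\mathbb N$ and $t,j\in\mathbb N$, let
$$G_f=\{0^s1^{f(s)}:s\in\mathbb N\},\qquad H_j=\{0^s1^i:s\in\mathbb N,\ i\le j\},$$
$$C_f(t,j)=H_j\cup{\downarrow}\{0^s1^{f(s)}:s<t\}.$$
A language $L$ has *level* $j$ if $L=^*H_j$. No language has two levels.

**Lemma 4.2.** *If $f$ takes the value $j$ infinitely often and $f(s)\le j$ for all $s\ge t$, then ${\downarrow}G_f=C_f(t,j)$. In particular, for bounded $f$, the level of ${\downarrow}G_f$ is $\limsup f$.*

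*Proof.* The strings $0^s1^{f(s)}$ with $s\ge t$ lie in $H_j$, and they include $0^s1^j$ for arbitrarily large $s$. Their subsequences therefore make up exactly $H_j$. ⊣

A learner reading $G_f$ can compute $f$, and hence $C_f(t,j)$. On the other hand, its conjecture at time $t$ depends only on $f(0),\dots,f(t-1)$. We may therefore define $f(t)$ in terms of that conjecture.

## §5. Main results.

### 5.1. Anomalies.

With $A$ on the tape and $L$ regular, a learner can compute
$$\operatorname{Fix}(L,t)={\downarrow}\big((A\cap\Sigma^{<t})\cup(L\cap\Sigma^{\ge t})\big).$$

**Lemma 5.1.** *If every anomaly of $L$ is shorter than $t$, then $\operatorname{Fix}(L,t)={\downarrow}A$. If $L$ has finitely many anomalies, then $\operatorname{Fix}(L,t)=^*L$ for every $t$.*

*Proof.* Let $X=(A\cap\Sigma^{<t})\cup(L\cap\Sigma^{\ge t})$. In the first case, $A\subseteq X\subseteq{\downarrow}A$. In the second, $X=^*L=^*{\downarrow}A$ and $X\subseteq{\downarrow}X\subseteq{\downarrow}A\cup{\downarrow}(X-{\downarrow}A)$, where the last term is finite. ⊣

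*Proof of items 1 and 5.* For $t=0,1,2,\dots$, output $\operatorname{Fix}(L,t)$, where $L$ is the given learner's conjecture at time $t$. If that learner converges with finitely many anomalies, these outputs converge to ${\downarrow}A$. For a team, do this to each member. ⊣

### 5.2. Mind-changes.

Give the string $0^t$ the *label* $\ell(t)$, the exponent of 2 in $t+1$. Every natural number, and so every ordinal notation, labels infinitely many strings. For a learner with a mind-change counter, the *tag* of a conjecture is the value of the counter when the conjecture is made. Successive tags strictly decrease, so there are only finitely many conjectures.

**Lemma 5.2.** *Given finitely many learners with mind-change counters, there is a finite $A\subseteq0^*$ on which they all fail, with $|A|$ at most their total number of conjectures on $A$. For a single learner, the labels of the strings of $A$, in order of length, form a subsequence of its tags.*

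*Proof.* Put $0^t$ into $A$ exactly when some learner's conjecture at time $t$ equals ${\downarrow}(A\cap\Sigma^{<t})$ and has tag $\ell(t)$.

If $0^s,0^t\in A$ with $s<t$, the conjectures responsible for them differ, since only the second contains $0^s$. This gives the assertions about size and labels. If a learner had final conjecture ${\downarrow}A$, with tag $\gamma$, then every sufficiently long unary string labeled $\gamma$ would enter $A$. But $A$ is finite. ⊣

*Proof of items 2, 3, and 6(b).* Let $\beta<\alpha$. Clearly $\mathrm{SE}_\beta\subseteq\mathrm{SE}_\alpha$. Let $\mathcal U_\alpha$ consist of the sets $A\subseteq0^*$ whose labels, in order of string length, form a strictly decreasing sequence of ordinals below $\alpha$. These sets are finite. To learn them, output ${\downarrow}(A\cap\Sigma^{<t})$ for $t=0,1,2,\dots$, lowering the counter to the label of each new string found. Thus $\mathcal U_\alpha\in\mathrm{SE}_\alpha$.

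By Lemma 5.2, any learner whose counter starts at $\beta$ fails on a member of $\mathcal U_\alpha$. This proves item 3, and item 2 is its finite case.

The lemma also shows that the class of all finite languages lies in no $\mathrm{SE}_\alpha$. The constant conjecture $\emptyset$ puts that class in $\mathrm{SE}_0^*$. ⊣

Let $\mathcal C_i=\{A\subseteq0^*:|A|\le i\}$. Outputting ${\downarrow}(A\cap\Sigma^{<t})$ learns $\mathcal C_i$ with at most $i$ mind-changes. Together with the size bound in Lemma 5.2, this gives the following.

**Corollary 5.3.** $\mathcal C_{b(c+1)}\in\mathrm{SE}_{b(c+1)}-[1,b]\mathrm{SE}_c$.

### 5.3. Teams.

*Proof of items 4(a) and 7(a).* To turn a $[1,q]$ team into an $[a,b]$ team, take $a$ copies of each member and add $b-aq$ idle learners.

Conversely, simulate an $[a,b]$ team, processing its conjectures one at a time. Call a language *popular* while it is the current conjecture of at least $a$ members. At most $q$ languages are popular at once. We maintain $q$ new learners, no two holding the same conjecture. When a language becomes popular and none of them holds it, assign it to one that holds no popular language. There is such a learner, because at most $q-1$ other languages are popular.

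Eventually ${\downarrow}A$ is popular forever, and the learner holding it keeps it. Each conjecture of the old team causes at most one assignment. So if the old team makes at most $m$ conjectures, each new learner makes at most $m-1$ mind-changes. ⊣

*Proof of item 4(b).* Consider the class of all $G_f$ with $f:\mathbb N\to\{0,\dots,b\}$. For $0\le j\le b$, let learner $j$ output $C_f(0,j),C_f(1,j),\dots$. By Lemma 4.2, learner $\limsup f$ succeeds.

Given only $b$ learners, let $f(t)$ be the least number in $\{0,\dots,b\}$ that is not the level of any of their conjectures at time $t$ on $G_f$. The value $j=\limsup f$ is chosen infinitely often, so none of them converges to a language of level $j$. But ${\downarrow}G_f$ has level $j$. ⊣

### 5.4. Anomalies and mind-changes.

The proof in [3, Theorem 5.36] excludes long false positives by pumping up. Pumping down controls the false negatives as well.

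**Lemma 5.4.** *If $L$ has an $n$-state DFA and at most $k$ anomalies, then every anomaly is shorter than $kn$.*

*Proof.* Let $x$ be an anomaly with $|x|\ge n$. Write $x=uvw$, where $1\le|v|\le n$ and all the strings $uv^iw$ lead to the same state. If $x\in L-{\downarrow}A$, then $uv^iw\in L-{\downarrow}A$ for all $i\ge1$, giving infinitely many anomalies. Hence $x\in{\downarrow}A-L$, and so $uw\in{\downarrow}A-L$.

Thus an anomaly of length at least $n$ yields another that is shorter by between 1 and $n$ letters. Starting from length at least $kn$, we could do this $k$ times and obtain $k+1$ anomalies. ⊣

*Proof of item 6(a).* Replace each conjecture $L$ by its *$k$-repair* $\operatorname{Fix}(L,kn)$, where $n$ is the number of states of its DFA. For fixed $A$ and $k$ the replacement depends only on $L$, so it adds no mind-changes. By Lemmas 5.1 and 5.4, it equals ${\downarrow}A$ whenever $L$ has at most $k$ anomalies. ⊣

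The next lemma serves for both 6(c) and 7(c). A *walk* with $r$ steps is a sequence $w=(w_0,\dots,w_r)$ of natural numbers in which consecutive terms differ by 1. Let $\mathcal W(w)$ consist of all $G_f$ with $f(t)=w_{p(t)}$, where $p:\mathbb N\to\{0,\dots,r\}$ satisfies $p(0)=0$ and $p(t+1)-p(t)\in\{0,1\}$. In words, $f$ follows the walk with arbitrary pauses and may stop early.

**Lemma 5.5.** *If $w$ has $r\ge1$ steps, then $\mathcal W(w)\notin\mathrm{SE}^*_{r-1}$.*

*Proof.* Given a learner, let $p$ advance at time $t\ge1$ exactly when $p(t-1)<r$ and the learner's conjecture at time $t$ on $G_f$ has level $f(t-1)$.

Suppose the learner converges with finitely many anomalies. By Lemma 4.2, the level of its final conjecture is the final value of $f$, so $p$ cannot stop below $r$. The learner therefore makes conjectures of levels $w_0,\dots,w_r$ in that order, which requires $r$ mind-changes. ⊣

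*Proof of item 6(c).* Take $w=(c+1,c,\dots,0)$. Output $C_f(t,f(t))$ at $t=0$ and whenever $f(t)\ne f(t-1)$. By Lemma 4.2 this shows $\mathcal W(w)\in\mathrm{SE}_{c+1}$, while $\mathcal W(w)\notin\mathrm{SE}_c^*$ by Lemma 5.5. ⊣

#### 5.4.1. Transfinite anomalies and mind-changes.

*Proof of item 6(d).* Let $M$ start with anomaly counter $\lambda+k$ or $\lambda+\omega$. A simulator $N$ starts with counter $\lambda$ and follows $M$ through up to three phases.

1. While $M$'s counter is $\lambda+\omega$, $N$ copies $M$'s conjectures.
2. While it lies in $[\lambda,\lambda+\omega)$, $N$ outputs the $h$-repair of $M$'s current conjecture, where $\lambda+h$ is the first counter value in this phase.
3. Suppose it falls below $\lambda$, at a moment when $M$ and $N$ hold $L$ and $L'$. Put $d=|L\mathbin{\triangle}L'|$, or $d=0$ if this is infinite or undefined. From now on, when $M$'s counter is $\gamma$, $N$'s is $\gamma+d$, which is below the limit ordinal $\lambda$. $N$ keeps $L'$ until $M$'s next conjecture and copies $M$ thereafter.

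$N$ makes at most one conjecture for each conjecture of $M$, plus one if it passes from phase 1 to phase 2.

Suppose $M$ succeeds. If the run ends in phase 1 or 2, then $N$ is exactly correct. If it ends in phase 3, the two final conjectures are either equal or are $L$ and $L'$. In the latter case $L=^*L'$ by Lemma 5.1. Either way they differ on at most $d$ strings, so $N$'s allowance suffices.

This gives $\mathrm{SE}_c^{\lambda+k}\subseteq\mathrm{SE}_c^\lambda$, whose converse is trivial, and $\mathrm{SE}_c^{\lambda+\omega}\subseteq\mathrm{SE}_{c+1}^\lambda$. Iterating gives $\mathrm{SE}_c^{\omega\cdot n+k}\subseteq\mathrm{SE}_{c+n}$.

Finally, $\mathcal C_{c+n}\notin\mathrm{SE}_{c+n-1}$ by Corollary 5.3. To see that $\mathcal C_{c+n}\in\mathrm{SE}_c^{\omega\cdot n}$, output ${\downarrow}(A\cap\Sigma^{<t})$ for increasing $t$ until $c$ strings have been included. On finding the $i$th further string, say $0^j$, keep the conjecture and lower the counter to $\omega\cdot(n-i)+j+1$. If $0^j$ is the last string of $A$, there are at most $j+1$ anomalies. ⊣

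### 5.5. Mind-changes and teams.

*Proof of item 7(b).* Split a learner's at most $m$ conjectures into consecutive blocks of $c+1$, and let the $i$th team member output the $i$th block. The member receiving the last conjecture succeeds. The noninclusion is Corollary 5.3. ⊣

*Proof of item 7(c), upper bound.* Suppose a $[1,b]\mathrm{SE}_c$ team succeeds on $A$, and put $S={\downarrow}A$. Simulate the team while enumerating $S$ from the tape, and maintain a pool of languages. A language *enters* the first time it is conjectured. It *exits* permanently once we find a string of $S$ outside it. Process these events one at a time. After each, output the least member of the pool under inclusion, if there is one.

After the last event, $S$ is in the pool and is contained in every member, so we succeed. There are at most $m$ entries and $m-1$ exits. Hence we make at most $2m-2$ mind-changes.

Let $c\ge1$, and suppose this bound is attained. Then $m$ distinct languages enter, all but $S$ exit, and every event produces a new least member. Since the team's $m$ conjectures are distinct, $S$ occurs only as the $(c+1)$st conjecture of a successful member. So the first language $L$ to enter is not $S$, and it must exit. But each language entering while $L$ is present becomes least, and so is properly contained in $L$. The exit of $L$ therefore either empties the pool or leaves its least member unchanged. This contradiction lowers the bound to $2m-3$. ⊣

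*Proof of item 7(c), lower bound.* We use a walk $w$ on $\{0,\dots,b\}$ that starts at $b$. If $c=0$, go down to 1 and back to $b$, in $2m-2$ steps. If $c\ge1$, use the walk from [3, Theorem 5.49]:

- for $j=b-1,\dots,1$ in turn, take $2c+1$ steps between $j+1$ and $j$;
- take $2c$ steps between 1 and 0;
- climb from 1 to $b-1$.

This has $(b-1)(2c+1)+2c+(b-2)=2m-3$ steps. By Lemma 5.5, it suffices in both cases to show that $\mathcal W(w)\in[1,b]\mathrm{SE}_c$.

Use learners $Q_1,\dots,Q_b$, and let $Q_0$ be another name for $Q_b$. Initially $Q_b$ outputs $H_b$. Whenever $f$ steps down to $j$ at time $t$, learner $Q_j$ outputs $C_f(t,j)$. The walk steps down $c+1$ times to each of $1,\dots,b-1$, and $c$ times to 0. So each learner makes at most $c+1$ conjectures.

Let $j$ be the final value of $f$. If $j<b$, then $f$ never exceeds $j$ after its last step down to $j$, and $Q_j$ succeeds by Lemma 4.2. If $j=b$, then $f$ never visited 0, because the walk does not return from 0 to $b$. Thus $Q_b$ still holds $H_b={\downarrow}G_f$. ⊣

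This completes the proof of Theorem 3.1.

## §6. Open questions.

Fenner, Gasarch, and Postow ask for which parameters $[1,b]\mathrm{SE}_c\subseteq[1,b']\mathrm{SE}_{c'}$. Kalyanasundaram and Velauthapillai [7] studied the corresponding question for function learning. Item 7 answers it when $b=1$ or $b'=1$, and we do not settle the general case. Is every failure of this inclusion witnessed by a finite union of classes $\mathcal W(w)$?

## REFERENCES

[1] J. Case and C. H. Smith, *Comparison of identification criteria for machine inductive inference*, **Theoretical Computer Science**, vol. 25 (1983), pp. 193–220.

[2] S. Fenner and W. Gasarch, *The complexity of learning SUBSEQ(A)*, **Algorithmic Learning Theory**, Lecture Notes in Artificial Intelligence, vol. 4264, Springer, 2006, pp. 109–123.

[3] S. Fenner, W. Gasarch, and B. Postow, *The complexity of learning SUBSEQ(A)*, **The Journal of Symbolic Logic**, vol. 74 (2009), pp. 939–975. Numbering follows the authors' journal manuscript.

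[4] R. Freivalds and C. H. Smith, *On the role of procrastination in machine learning*, **Information and Computation**, vol. 107 (1993), pp. 237–271.

[5] E. M. Gold, *Language identification in the limit*, **Information and Control**, vol. 10 (1967), pp. 447–474.

[6] G. Higman, *Ordering by divisibility in abstract algebras*, **Proceedings of the London Mathematical Society** (3), vol. 2 (1952), pp. 326–336.

[7] B. Kalyanasundaram and M. Velauthapillai, *Simulating teams with many conjectures*, **Algorithmic Learning Theory**, Springer, 1995.

[8] L. Pitt and C. H. Smith, *Probability and plurality for aggregations of learning machines*, **Information and Computation**, vol. 77 (1988), pp. 77–92.

[9] H. Rogers, **Theory of recursive functions and effective computability**, McGraw-Hill, 1967.

[10] C. H. Smith, *The power of pluralism for automatic program synthesis*, **Journal of the ACM**, vol. 29 (1982), pp. 1144–1165.
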